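# A short proof of the Jeyakumar–Rubinov–Wu global optimality condition for quadratic minimization with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Jeyakumar, Rubinov and Wu showed that a feasible point globally minimizes a quadratic function over a box whenever its gradient satisfies a coordinatewise inequality involving a diagonal lower bound for the Hessian. We prove their theorem, with unchanged hypotheses, by multiplying the $i$th inequality by the distance moved in the $i$th coordinate and adding. No subdifferential, Lagrangian or auxiliary theorem is needed. The same step proves their sufficient condition for binary constraints. We also recover their characterizations of global optimality for separable objectives, and illustrate the argument with two examples.

**Keywords** Non-convex quadratic programming · Sufficient conditions for global optimality · Box constraints · Binary constraints · Elementary proof

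**AMS subject classification** 90C20 · 90C26 · 90C46

## 1 Introduction

We study the problem

$$
\text{(QP)}\qquad \min_{x\in\mathbb R^n}\ f(x):=\tfrac12x^{\mathrm T}Ax+a^{\mathrm T}x
\qquad\text{s.t.}\quad x\in S:=\prod_{i=1}^n[u_i,v_i],
$$

where $A=(a_{ij})$ is a real symmetric $n\times n$ matrix, $a\in\mathbb R^n$, and $u_i\le v_i$ are real numbers. Since $A$ may be indefinite, a local minimizer need not be global. It is therefore useful to have certificates of global optimality that can be checked from the data.

Beck and Teboulle [1] used convex duality to obtain such a certificate for binary variables. Jeyakumar, Rubinov and Wu [2] generalized it and proved a counterpart for (QP), which is their main result [2, Theorem 2.1]. Their proof computes a global subdifferential of $f$, the $L$-subdifferential, and then estimates a separable minorant in three cases. Later work treats smooth objectives with mixed variables [3] and certain cubic objectives [4]. A second route to the theorem is to describe the box by quadratic inequalities and apply a Lagrange multiplier condition for global optimality (see [5–7] for such conditions).

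Our aim is to prove the theorem of [2] more simply than by either route. Its hypothesis at a point $\bar x$ consists of one matrix inequality and $n$ scalar inequalities. Given a feasible $x$, we add the scalar inequalities with weights $|x_i-\bar x_i|$. With these weights their left-hand sides sum to exactly $-\nabla f(\bar x)^{\mathrm T}(x-\bar x)$, so one estimate serves for lower endpoints, upper endpoints and interior coordinates.

The optimality conditions, and the comparison of $A$ with a diagonal matrix, are taken from [2]. The bound $t^2\le wt$ on $[0,w]$, which we also use, is the standard secant estimate of global optimization (see, for example, [8]). Our contribution is the shorter derivation.

Section 2 proves the theorem, compares the proof with the two routes above, and derives two corollaries. Section 3 treats binary constraints, and Section 4 concludes.

## 2 Feasible displacements and quadratic minimization

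We first fix notation, following [2]. Inequalities between vectors are componentwise, and $M\succeq0$ means that $d^{\mathrm T}Md\ge0$ for all $d\in\mathbb R^n$. Write $u=(u_1,\dots,u_n)^{\mathrm T}$ and $v=(v_1,\dots,v_n)^{\mathrm T}$. For $\bar x\in S$, put

$$
\widetilde x_i:=\begin{cases}-1&\text{if }\bar x_i=u_i,\\ 1&\text{if }\bar x_i=v_i,\\ (a+A\bar x)_i&\text{if }u_i<\bar x_i<v_i,\end{cases}
\qquad \widetilde X:=\operatorname{diag}(\widetilde x_1,\dots,\widetilde x_n). \tag{1}
$$

If $u_i=v_i$, either sign may be chosen. For a real diagonal matrix $Q=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$, put

$$
\widehat\alpha_i:=\min\{0,\alpha_i\},\qquad \widehat Q:=\operatorname{diag}(\widehat\alpha_1,\dots,\widehat\alpha_n). \tag{2}
$$

**Theorem 2.1** ([2, Theorem 2.1]). *Let $\bar x\in S$. If some $Q=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ satisfies $A-Q\succeq0$ and*

$$
\widetilde X(a+A\bar x)\le\tfrac12\widehat Q(v-u), \tag{3}
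$$

*then $\bar x$ is a global minimizer of* (QP).

*Proof* Let $x\in S$, $d:=x-\bar x$ and $g:=a+A\bar x$. If $\bar x_i$ is an endpoint of $[u_i,v_i]$, then $-d_i=\widetilde x_i|d_i|$. If it is not, then (3) gives $g_i^2\le0$, so $g_i=0$. Hence, for every $i$, by (3), $\widehat\alpha_i\le0$ and $|d_i|\le v_i-u_i$,

$$
-2g_id_i\;=\;2\widetilde x_ig_i|d_i|\;\le\;\widehat\alpha_i(v_i-u_i)|d_i|\;\le\;\widehat\alpha_id_i^2\;\le\;\alpha_id_i^2. \tag{4}
$$

Summing gives $-2g^{\mathrm T}d\le d^{\mathrm T}Qd\le d^{\mathrm T}Ad$. Thus $f(x)-f(\bar x)=g^{\mathrm T}d+\frac12d^{\mathrm T}Ad\ge0$. □

*Remark 2.1* (Comparison with the original proof). The proof in [2] first obtains a separable quadratic minorant of $f$ from a description of the $L$-subdifferential [2, Proposition 2.1]. It then derives two auxiliary families of inequalities from (3), and carries out a separate estimate for each of the three positions of $\bar x_i$.

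The same minorant is implicit above, but expanding $f$ makes the subdifferential unnecessary. The equality in (4) removes the auxiliary inequalities and reduces the three estimates to one. The position of $\bar x_i$ is used only to read off definition (1).

*Remark 2.2* (Comparison with Lagrange multipliers). Let $q_1,\dots,q_n$ be quadratic functions, let $q_i(\bar x)\le0$ for all $i$, and set $\mathcal L:=f+\sum_i\lambda_iq_i$. The standard sufficiency theorem (see [6, Proposition 13(i)]) says that $\bar x$ minimizes $f$ subject to $q_i\le0$, $i=1,\dots,n$, provided that

$$
\lambda\ge0,\qquad \nabla^2\mathcal L\succeq0,\qquad \lambda_iq_i(\bar x)=0\ \text{ for all } i,\qquad \nabla\mathcal L(\bar x)=0.
$$

To deduce Theorem 2.1 from it, one eliminates the coordinates with $u_i=v_i$ and takes

$$
q_i(x)=\tfrac12(x_i-u_i)(x_i-v_i),\qquad \lambda_i=-\frac{2\widetilde x_ig_i}{v_i-u_i}.
$$

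The first two requirements follow from $\lambda_i\ge-\widehat\alpha_i=\max\{0,-\alpha_i\}$ and $A-Q\succeq0$. The last two follow because $g_i=\lambda_i=0$ at an interior coordinate, while $q_i(\bar x)=0$ and $\partial_iq_i(\bar x)=\frac12\widetilde x_i(v_i-u_i)$ at an endpoint.

This route needs the same distinction between endpoints and interior coordinates as ours. It then needs the construction of multipliers, four verifications and a proof of the sufficiency theorem. Summing (4) replaces all of these steps.

Keeping track of the slack in (3) gives a quantitative form of the theorem.

**Corollary 2.1.** *Under the hypotheses of Theorem 2.1, let $s:=\frac12\widehat Q(v-u)-\widetilde X(a+A\bar x)\ge0$. Then*

$$
f(x)-f(\bar x)\ge\sum_{i=1}^n s_i|x_i-\bar x_i|\qquad\text{for all }x\in S.
$$

*In particular, every global minimizer agrees with $\bar x$ in each coordinate where* (3) *is strict.*

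*Proof* The two sides of the first inequality in (4) differ by $2s_i|d_i|$. So $-2g_id_i+2s_i|d_i|\le\alpha_id_i^2$, and we sum as before. □

We next recover together the characterizations for convex objectives [2, Corollary 2.1, 1°] and for separable, or weighted least squares, objectives [2, Corollary 2.2].

**Corollary 2.2.** *Suppose that $u_i<v_i$ for all $i$, and that $A$ is positive semidefinite or diagonal. Let $\bar x\in S$ and $g:=a+A\bar x$. Then $\bar x$ is a global minimizer of* (QP) *if and only if*

$$
2\widetilde x_ig_i\le\min\{0,a_{ii}\}\,(v_i-u_i),\qquad i=1,\dots,n. \tag{5}
$$

*Proof* For sufficiency, apply Theorem 2.1 with $Q=0$ if $A\succeq0$, and with $Q=A$ if $A$ is diagonal.

Conversely, let $\bar x$ be a global minimizer. Changing only its $i$th coordinate shows that $2g_it+a_{ii}t^2\ge0$ whenever $\bar x_i+t\in[u_i,v_i]$. If $\bar x_i$ is interior, this forces $g_i=0$ and $a_{ii}\ge0$, so both sides of (5) vanish. If $\bar x_i$ is an endpoint, take $t=-\widetilde x_ir$ with $0<r\le v_i-u_i$ to get $2\widetilde x_ig_i\le a_{ii}r$. Taking the infimum over $r$ gives (5). □

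*Example 2.1.* Let

$$
f(x)=-\tfrac12x_1^2+x_1x_2+\tfrac12x_2^2+cx_1,\qquad S=[0,1]\times[-1,1],\qquad \bar x=(0,0)^{\mathrm T}.
$$

Here $A$ is indefinite, $g=(c,0)^{\mathrm T}$ and $\widetilde X=\operatorname{diag}(-1,0)$. For $Q=\operatorname{diag}(-2,0)$ we have $d^{\mathrm T}(A-Q)d=(d_1+d_2)^2$, and (3) reduces to $c\ge1$. So $\bar x$ is a global minimizer when $c\ge1$. This threshold is exact, since $f(1,-1)=c-1$. For $c=1$ and $x=(1,-1)^{\mathrm T}$, equality holds throughout (4) and in the summation that follows it.

## 3 Bivalent quadratic programs

We now restrict each variable to the endpoints of its interval:

$$
\text{(BQP)}\qquad \min_{x\in\mathbb R^n}\ f(x)\qquad\text{s.t.}\quad x\in S_{\mathrm B}:=\prod_{i=1}^n\{u_i,v_i\},
$$

where $u_i<v_i$ for all $i$. In (4), the sign of $\widehat\alpha_i$ allowed us to pass from $(v_i-u_i)|d_i|$ to $d_i^2$. For points of $S_{\mathrm B}$ these quantities are equal, and there are no interior coordinates. We can therefore use $Q$ in place of $\widehat Q$.

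**Theorem 3.1** ([2, Theorem 3.1]). *Let $\bar x\in S_{\mathrm B}$. If some $Q=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ satisfies $A-Q\succeq0$ and*

$$
\widetilde X(a+A\bar x)\le\tfrac12Q(v-u), \tag{6}
$$

*then $\bar x$ is a global minimizer of* (BQP).

*Proof* Let $x\in S_{\mathrm B}$, $d:=x-\bar x$ and $g:=a+A\bar x$. Since $-d_i=\widetilde x_i|d_i|$ and $|d_i|\in\{0,v_i-u_i\}$,

$$
-2g_id_i=2\widetilde x_ig_i|d_i|\le\alpha_i(v_i-u_i)|d_i|=\alpha_id_i^2.
$$

Summing gives $-2g^{\mathrm T}d\le d^{\mathrm T}Qd\le d^{\mathrm T}Ad$, so $f(x)\ge f(\bar x)$. □

**Corollary 3.1** ([2, Corollary 3.2]). *If $A$ is diagonal, then $\bar x\in S_{\mathrm B}$ is a global minimizer of* (BQP) *if and only if* (6) *holds with $Q=A$.*

*Proof* Sufficiency follows from Theorem 3.1. For necessity, moving $\bar x_i$ to the opposite endpoint changes $f$ by

$$
(v_i-u_i)\left[\tfrac12a_{ii}(v_i-u_i)-\widetilde x_i(a+A\bar x)_i\right],
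$$

which must be non-negative at a global minimizer. □

**Corollary 3.2** ([1, Theorem 2.3]). *Let $\mu$ be the least eigenvalue of $A$. If $\bar x\in\{-1,1\}^n$ satisfies $\bar x_i(a+A\bar x)_i\le\mu$ for all $i$, then $\bar x$ minimizes $f$ over $\{-1,1\}^n$.*

*Proof* Apply Theorem 3.1 with $Q=\mu I$, noting that $\widetilde x_i=\bar x_i$ and $v_i-u_i=2$. □

*Example 3.1.* Let $n=1$, $f(x)=x^2-x$, $u=0$, $v=1$ and $\bar x=0$. With $Q=A=2$, both sides of (6) equal $1$, so $\bar x$ minimizes $f$ over $\{0,1\}$. It does not minimize $f$ over $[0,1]$, because $f(\frac12)=-\frac14$. Thus $\widehat Q$ cannot be replaced by $Q$ in Theorem 2.1.

## 4 Conclusion and future work

The sufficient conditions of [2] for box and binary constraints both follow by adding their scalar inequalities with weights $|x_i-\bar x_i|$. The difference between the two conditions comes from the bound $d_i^2\le(v_i-u_i)|d_i|$, which is an equality in the binary case.

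The argument uses the product structure of the feasible set to fix the sign of each term $g_id_i$. We have not examined whether other weights give equally short proofs of global optimality conditions for constraints that couple the variables.
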